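# Smoothing the Sample Expected Shortfall Without Loss: Uniform Domination and Optimal Gain over a Band of Levels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We estimate the expected shortfall at all levels $k/n$ in a fixed band $[a,b]\subset(0,1)$, under mean square error averaged over the band. The losses are stationary with finite variance, and their $\alpha$-mixing coefficients obey a given geometric bound. We construct a smoothed estimator that is at least as accurate as the sample expected shortfall for every such process, whatever its marginal distribution, once $n$ exceeds a threshold depending only on the band and the mixing bound. Suppose in addition that, over the band, the marginal density is bounded away from zero with $d\ge2$ continuous derivatives and the bivariate densities are uniformly bounded. Then the same estimator lowers the error by order $n^{-1-3/(2d+1)}$ without knowing $d$. A lower bound shows that no estimator gains a larger order uniformly over such a class. An example shows that uniform improvement is impossible if the mixing bound is left unspecified.

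**KEYWORDS:** expected shortfall, kernel smoothing, second order minimax bound, Stein phenomenon, weak dependence.

## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be a stationary series of losses with marginal distribution $F$. The value at risk (VaR) and the expected shortfall (ES) at tail probability $p$ are
$$\nu_p=\inf\{y:F(y)\ge1-p\},\qquad \mu_p=p^{-1}\int_0^p\nu_u\,du .$$
Smoothing reduces the mean square error of a sample quantile at second order, for independent data (Falk 1984; Sheather and Marron 1990) and for dependent data (Chen and Tang 2005). Chen (2008) found that the corresponding variance reduction cancels for the kernel ES estimator of Scaillet (2004), while a bias remains. He therefore recommended the plain average of the largest losses. His analysis assumes geometric $\alpha$-mixing and a twice differentiable density.

This leaves two questions. How much could another estimator gain? And must a gain at smooth distributions be paid for at rough ones? The second question matters because the sample ES relies on no smoothness, and a user who cannot verify smoothness has little reason to accept such a trade.

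We answer both questions when the ES is reported over a band of levels, which may be as narrow and as far in the tail as one likes, provided it is fixed. Under the band version of Chen's conditions, the largest gain attainable uniformly is of order $n^{-8/5}$. This gain requires no trade. For all large $n$, one estimator attains it and is no worse than the sample ES for any finite-variance process obeying the given mixing bound. The latter is an exact inequality between mean square errors, and it covers discrete and singular marginals.

The closest earlier work concerns distribution functions of independent data. Golubev and Levit (1996) found the second order minimax gain from smoothing. Cohen and Kuo (1985) proved that the empirical distribution function is admissible over all distributions under integrated squared error, so in that problem every gain entails a loss somewhere; see also Brown (1988). Our result shows that the ES curve behaves differently. Muandet et al. (2016) study Stein shrinkage for another nonparametric target, the kernel mean. For the ES itself, Zwingmann and Holzmann (2016) prove asymptotic normality for independent data without a density, and Bartl and Eckstein (2024) obtain deviation bounds that are optimal up to constants. Neither paper gives an estimator with uniformly smaller mean square error.

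Our construction borrows the shrinkage of James and Stein (1961), applied to a block of high-frequency coefficients as in Donoho and Johnstone (1995). That shrinkage leaves error terms of order $n^{-2}$, because order statistics are biased and their errors are correlated. The new ingredient is a linear correction that gains enough to pay for these terms at every marginal distribution.

Section 2 defines the estimators. Section 3 states the results, and Section 4 gives the example. The proofs of the theorems are in the Appendix.

## 2. NONPARAMETRIC ESTIMATORS

Let $Z_1\ge\dots\ge Z_n$ be the ordered losses. The sample ES at level $k/n$ is $\hat\mu_{k/n}=k^{-1}\sum_{j\le k}Z_j$. Fix $0<a<b<1$. For an estimator $T=(T_k)$, define its error and its gain by
$$\mathrm{MSE}(T)=n^{-1}\sum_{k:\,a\le k/n\le b}E(T_k-\mu_{k/n})^2,\qquad \mathcal G(T)=\mathrm{MSE}(\hat\mu)-\mathrm{MSE}(T).$$

Put $a_0=(3a+b)/4$, $b_0=(a+3b)/4$, $\eta=(b_0-a_0)/48$ and $J_i=[a_0+i\eta,\,b_0-i\eta]$. For a data-dependent function $z$ supported in $J_0$, let
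$$\hat\mu[z]_k=\hat\mu_{k/n}+k\{z(\tfrac{k+1}n)-2z(\tfrac kn)+z(\tfrac{k-1}n)\}. \tag{1}$$
We build $z$ from the measure of spacings
$$\hat\Lambda=\sum_{k=1}^{n-1}(Z_k-Z_{k+1})\,\delta_{k/n}.$$

Write $\tau(t)=(1-|t|)_+$ and $\chi(t)=(t-a_0)_+^2(b_0-t)_+^2$. Fix infinitely differentiable functions $\psi_0,\psi_1$ with values in $[0,1]$, such that $\psi_0$ equals 1 on $J_3$ and vanishes outside $J_2$, and $\psi_1$ equals 1 on $J_5$ and vanishes outside $J_4$. Put $\psi=\psi_0^2$.

**A linear correction.** Let $h$ be a small constant and $\phi$ an even, infinitely differentiable probability density supported in $[-h^2/2,h^2/2]$. Let $w=\phi*\phi*(h-|\cdot|)_+$, a slightly rounded triangular kernel. Define
$$\hat\rho=\int\chi\,d\hat\Lambda,\qquad z_0(t)=\hat\rho\,\chi(t)+h^{-5/4}\psi(t)\int w(s-t)\psi(s)\,\hat\Lambda(ds). \tag{2}$$

**A shrinkage correction.** Given integers $d,M\ge2$, put $\ell=n^{-1/(2d+1)}$ and $j_n=\lceil\log^2n\rceil$. For $u\in\ell\mathbb Z$ let
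$$\hat m_u=\ell^{-1}\int\tau\{(t-u)/\ell\}\,\hat\Lambda(dt),\qquad \hat m=\min_{u\in J_3}\hat m_u,\qquad \hat R=\max_{u\in J_2}\psi(u)\hat m_u .$$
Thus $\hat m_u$ is a kernel estimator of the quantile density. With $\hat V_t=n^{-1}\#\{i:Y_i>Y_t\}$, let
$$\hat\kappa=n^{-1}\sum_{j=1}^{j_n}\sum_{t=1}^{n-j}\psi(\hat V_t)\psi(\hat V_{t+j})\,\tau\{(\hat V_t-\hat V_{t+j})/\sqrt\ell\},$$
$$\hat r=(1-\ell^{-1/4}\hat\kappa)_+\,\{\hat m-\hat R/(2M^2)\}_+ . \tag{3}$$
The factor $\hat r$ turns the correction off if losses close in time are too often close in rank, or if the estimated quantile density is too uneven.

Let $\theta$ be the $d$th derivative of $(1-t^2)_+^{d+3}$, and let $\theta_u(t)=\theta\{(t-u)/\ell\}$ for real $u$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$. For a constant $K\ge1$ define
$$x(u)=(n/\ell)^{1/2}\psi_1(u)\int\theta_u\,d\hat\Lambda,\qquad G=\frac{\hat r^2\,x}{K\hat R^2+\|x\|^2},$$
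$$z_1(t)=\ell^3(n/\ell)^{1/2}\int G(u)\psi_1(u)\theta_u(t)\,du, \tag{4}$$
where $G=0$ if $\hat r=0$.

**The proposed estimator.** Let $z_{d,M}=\epsilon z_0+\epsilon^2z_1$ if $n\ge n_0(d,M)$, and $z_{d,M}=0$ otherwise. The constants $h$, $K$, $\epsilon$ and $n_0(d,M)\ge d+M$ are chosen in the Appendix. They depend only on $d$, $M$, the band and the mixing bound below. The estimator is
$$\tilde\mu=\hat\mu\Big[\sum_{d,M\ge2}2^{2-d-M}z_{d,M}\Big]. \tag{5}$$
The sum has finitely many nonzero terms. The estimator is equivariant under changes of location and positive scale.

## 3. MAIN RESULTS

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(Y_t:t\le0)$ and $B\in\sigma(Y_t:t\ge k)$. Fix $C_0,c_0>0$. We use two conditions.

(i) The process is strictly stationary, $EY_1^2<\infty$, and $\alpha(k)\le C_0e^{-c_0k}$ for all $k\ge1$.

(ii) On an open interval $B$ containing $[\nu_b,\nu_a]$, $F$ has a $d$ times continuously differentiable density $f$, with $1/M\le f\le M$ and $|f^{(j)}|\le M$ for $j\le d$. For every $k\ge1$, the pair $(Y_0,Y_k)$ has a density bounded by $M$ on $B\times B$.

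Let $\mathcal P$ be the class of processes satisfying (i), and $\mathcal P(d,M)$ the subclass that also satisfies (ii). For $d=2$, Condition (ii) is a uniform band version of the smoothness assumed by Chen (2008). Let $[a',b']$ be the middle third of $[a,b]$.

**Theorem 1.** *The constants in (5) can be chosen so that the following holds. There are $n_0$ and $c>0$, depending only on $a,b,C_0,c_0$, such that for all $n\ge n_0$:*

*(a) for every process in $\mathcal P$,*
$$\mathcal G(\tilde\mu)\ \ge\ c\,n^{-2}(\nu_{a'}-\nu_{b'})^2\ \ge\ 0;$$

*(b) for all integers $d,M\ge2$, with a constant $c_{d,M}>0$ not depending on $n$,*
$$\inf_{\mathcal P(d,M)}\mathcal G(\tilde\mu)\ \ge\ c_{d,M}\,n^{-1-3/(2d+1)} .$$

By part (a), the vector of sample expected shortfalls is inadmissible over $\mathcal P$ for $n\ge n_0$. The threshold $n_0$ does not depend on $F$. Part (b) with $d=2$ gives a gain of order $n^{-8/5}$. For an error of order $1/n$, this is the reduction that about $n^{2/5}$ further observations would bring.

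The next theorem shows that both orders are the best possible, even among estimators that are allowed to lose elsewhere.

**Theorem 2.** *There are constants $C$ and $C_d$, depending on the band, such that for every $n$ and every estimator $T$:*

*(a) $\mathcal G(T)\le Cn^{-2}$ for some independent sequence with a common density on $[0,1]$ lying between $1/2$ and $2$;*

*(b) for all integers $d,M\ge2$,*
$$\inf_{\mathcal P(d,M)}\mathcal G(T)\le C_d\,n^{-1-3/(2d+1)} .$$

In part (a) we have $\nu_{a'}-\nu_{b'}\ge(b'-a')/2$, so the bound matches Theorem 1(a).

Adaptation to $d$ and $M$ is a consequence of exact domination. The gain is concave in the estimator, so an average of estimators that never lose retains a fixed share of the gain of each. No bandwidth has to be selected.

As in Stein's problem, the improvement concerns the total error, and we do not claim it at each level separately. We have not optimized the constants, and $n_0$ may be large. The theorems determine the attainable orders and do not recommend a tuning for samples of a few hundred observations.

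## 4. AN EXAMPLE

The estimator (5) depends on the constants in Condition (i). Some such dependence is unavoidable.

**Proposition.** *Fix $n$. If $\mathcal G(T)\ge0$ for every bounded, stationary, geometrically $\alpha$-mixing process, with no restriction on $C_0$ and $c_0$, then $T=\hat\mu$.*

*Proof.* Fix $y\in\mathbb R^n$. Let $X_t$ be the stationary Markov chain on $\{1,\dots,n\}$ that advances cyclically with probability $1-\delta$ and otherwise moves to a uniformly chosen state. Then $Y_t=y_{X_t}$ is geometrically mixing, and its ES is the sample ES $\hat\mu(y)$ of $y$.

With probability at least $(1-\delta)^{n-1}$ the sample is a cyclic shift of $y$, and then $\hat\mu$ has no error. So $\mathrm{MSE}(\hat\mu)\to0$ as $\delta\to0$, and hence $\mathrm{MSE}(T)\to0$. The sample equals $y$ with probability at least $(1-\delta)^{n-1}/n$, which forces $T(y)=\hat\mu(y)$. ∎

## APPENDIX: PROOFS

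Until the proof of Theorem 2, Condition (i) is in force and $n$ is large. The positive constants $c,C$ and the meaning of "large" depend only on $a,b,C_0,c_0$ and, from Lemma 3 onward, on $d,M$. They never depend on the process. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Representation.** Let $\bar F=1-F$ and $U_t=\bar F(Y_t)+W_t\{F(Y_t)-F(Y_t-)\}$, where the $W_t$ are independent uniform variables on $(0,1)$, independent of the losses. The $U_t$ are uniform and $Y_t=\nu_{U_t}$ almost surely (Rüschendorf 2009). Adjoining the $W_t$ does not increase the mixing coefficients. Put
$$H(s)=n^{-1}\sum_{t=1}^n I(U_t<s),\qquad \xi(s)=\sqrt n\{H(s)-s\},\qquad \mathbb Gf=n^{-1/2}\sum_{t=1}^n\{f(U_t)-Ef(U_t)\}.$$

Let $\Lambda$ be the image on $(0,1)$ of Lebesgue measure under $\bar F$, so that $\Lambda((s,t])=\nu_s-\nu_t$. The empirical survival function is $H\circ\bar F$. Hence, for $f$ supported in $[a,b]$,
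$$\int f\,d\hat\Lambda=\int f\{H(s)\}\,\Lambda(ds). \tag{A.1}$$

Let $f_n$ be the linear interpolant of $f$ at the points $k/n$. Let $\Lambda_n$ be the measure on these points defined by $\int f\,d\Lambda_n=\int f_n\,d\Lambda$. Its mass at $k/n$ is
$$\int\tau(nt-k)\,\Lambda(dt)=n\int_{(k-1)/n}^{k/n}(\nu_u-\nu_{u+1/n})\,du,$$
which is minus the second difference of $k\mapsto k\mu_{k/n}$. Likewise $Z_k-Z_{k+1}$ is minus the second difference of $k\hat\mu_{k/n}$. The squared second difference of $z$ in (1) is at most $n^{-3}\int\tau(nt-k)z''(t)^2dt$. Summation by parts therefore gives
$$\mathcal G(\hat\mu[z])\ \ge\ \frac2n\,E\int z\,d(\hat\Lambda-\Lambda_n)-\frac1{n^2}E\|z''\|^2. \tag{A.2}$$

Define
$$\rho=\int\chi\,d\Lambda_n,\qquad \mathcal E=E(\hat\rho-\rho)^2+\rho^2/n .$$
Since $\chi$ is bounded below near $J_1$,
$$\hat\Lambda(J_1)\le C\hat\rho,\qquad \Lambda(J_1)+\Lambda_n(J_1)\le C\rho,\qquad E\hat\rho^2\le2n\mathcal E. \tag{A.3}$$

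**Moment bounds.** Put $\alpha(0)=1$. Real variables bounded by 1 and separated by $j$ time steps have covariance at most $4\alpha(j)$ in absolute value. Also
$$\sum_{j\ge0}\min\{\delta,\alpha(j)\}\le C\delta^{3/4}\qquad(0<\delta\le1). \tag{A.4}$$
Let $X_t$ be stationary, centered and bounded by 1, with the mixing bound in (i). Then, for $q\ge2$,
$$\Big\|n^{-1/2}\sum_{t\le n}X_t\Big\|_q\le C_q,\qquad E\Big(n^{-1/2}\sum_{t\le n}X_t\Big)^4\le C\Big\{\Big(\sum_{j\ge0}|EX_0X_j|\Big)^2+\frac1n\Big\}; \tag{A.5}$$
see Yokoyama (1980) and Doukhan and Louhichi (1999). The second bound follows by splitting each ordered quadruple of times at its largest gap and using $\sum_j(j+1)^2\alpha(j)\le C$.

Applying the first bound on a grid of mesh $n^{-1/2}$ and using monotonicity of $H$, we obtain
$$\big\|\sup_s|H(s)-s|\big\|_q\le C_qn^{-1/2+1/(2q)},\qquad P(\Omega^c)\le Cn^{-2}, \tag{A.6}$$
where $\Omega=\{\sup_s|H(s)-s|\le n^{-1/5}\}$.

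Let $\Gamma(s,t)=E\xi(s)\xi(t)$, $v(s)=\Gamma(s,s)$ and $V(s,t)=E\{\xi(s)-\xi(t)\}^2$.

**Lemma 1.** *(a) $|\Gamma(s,t)-\Gamma(s,t')|\le C|t-t'|^{3/4}$. (b) $V(s,t)\ge|s-t|/2$ if $|s-t|\le c$. (c) $c\le v\le C$ on $[a,b]$.*

*Proof.* Part (a) and the upper bound in (c) follow from (A.4). For (b), let $\delta=|s-t|$. The indicator of an interval of length $\delta$ has autocovariance at least $-\min\{\delta^2,\alpha(j)\}$ at lag $j\ge1$. So $V(s,t)\ge\delta-C\delta^{3/2}$.

For the lower bound in (c) we quantify a classical argument, by which bounded fluctuations of visit counts force an eigenfunction (Petersen 1973). Let $X_t=I(U_t<s)-s$, with autocovariances $c_j$ and $\sigma^2=\sum_{j\in\mathbb Z}c_j$. Then $|v(s)-\sigma^2|\le C/n$. For finitely supported weights $b_t$,
$$\mathrm{Var}\Big(\sum b_tX_t\Big)=\sigma^2\sum_t b_t^2-\tfrac12\sum_jc_j\sum_t(b_{t+j}-b_t)^2\le\sigma^2\sum_t b_t^2+C\sum_t(b_{t+1}-b_t)^2.$$

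Put $g_t=\sum_{i=1}^N\{1-(i-1)/N\}X_{t+i}$. Then
$$\sum_{t=1}^jX_t=g_0-g_j+N^{-1}\sum_{t=1}^j\sum_{i=1}^NX_{t+i},$$
and the last term has variance at most $j\sigma^2+C/N$. The left side differs from $-js$ by an integer. For $j\ge2N$, the variables $g_0$ and $g_j$ are separated by at least $N$ steps. Taking characteristic functions at $2\pi$ gives
$$\big|e^{-2\pi \mathrm ijs}-|Ee^{2\pi \mathrm ig_0}|^2\big|\le C\alpha(N)+C(j\sigma^2+1/N)^{1/2}.$$
Comparing $j=2N$ with $j=2N+1$ yields $\sin\pi s\le C\alpha(N)+C(N\sigma^2+1/N)^{1/2}$. A large fixed $N$ gives $\sigma^2\ge c$. ∎

**Lemma 2.** *For a sufficiently small fixed $h$,*
$$E\int z_0\,d(\hat\Lambda-\Lambda_n)\ge c\,\mathcal E,\qquad E\|z_0''\|^2\le Cn\mathcal E .$$

*Proof.* Once $h$ is fixed, $|z_0''|\le C\hat\rho$, and the second bound follows from (A.3). Until the last line, only constants written $C_h$ may depend on $h$.

*Step 1: the first term of (2).* Let $B(s)=E\chi\{H(s)\}-\chi_n(s)$. Since $\chi''$ is bounded, $B\ge-C/n$ everywhere. Also $B\ge0$ wherever $\chi_n=0$.

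Now let $a_0-1/n<s<a_0+3\eta$. The function $\chi$ is convex to the left of $a_0+4\eta$, and $\chi''\ge(b_0-a_0)^2$ on $(a_0,a_0+4\eta)$. Taylor's formula and (A.6) give
$$B(s)\ge cn^{-1}E\{\xi(s)-n^{-1/2}\}_+^2-Cn^{-2}\ge c/n,$$
because $E\xi(s)_+=\frac12E|\xi(s)|\ge\frac12v(s)^{3/2}\{E\xi(s)^4\}^{-1/2}\ge c$. The same holds at the right end.

By (A.1), $E\hat\rho-\rho=\int B\,d\Lambda\ge n^{-1}\{c\rho-C\Lambda(J_3)\}$. Consequently
$$E\hat\rho(\hat\rho-\rho)\ge E(\hat\rho-\rho)^2+n^{-1}\{c\rho^2-C\Lambda(J_3)^2\}. \tag{A.7}$$

*Step 2: expansion of the second term.* Let $\beta(s,t)=\psi(s)\psi(t)w(s-t)$ and
$$X=\iint\beta(s,t)\,\hat\Lambda(ds)\,(\hat\Lambda-\Lambda_n)(dt).$$
The Fourier transform of $w$ is nonnegative, so $\beta$ is positive semidefinite. Thus $X\ge-\frac14\iint\beta\,d\Lambda_n\,d\Lambda_n\ge-C\rho^2$ always.

On $\Omega$, the variable $X$ differs by at most $C_hn^{-2}\rho^2$ from
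$$\iint_{J_1^2}[\beta\{H(s),H(t)\}-\beta\{H(s),t\}]\,\Lambda(ds)\Lambda(dt),$$
and this integral is always bounded by $C\rho^2$. Taylor's formula, (A.5) and (A.6) give
$$nEX\ge\mathcal Q-C_hn^{-1/2}\rho^2,\qquad \mathcal Q=\iint\{\Gamma(s,t)\beta_{st}+\tfrac12v(t)\beta_{tt}\}\,\Lambda(ds)\Lambda(dt). \tag{A.8}$$

*Step 3: a lower bound for $\mathcal Q$.* The function $w$ is supported in $[-2h,2h]$, with $0\le w\le h$ and $|w'|\le1$. With $\varphi=\phi*\phi$,
$$-w''(u)=2\varphi(u)-\varphi(u-h)-\varphi(u+h).$$
Expand the derivatives of $\beta$ and symmetrize the integrand in $s,t$.

The coefficient of $w(s-t)$ is at most $C\{\psi(s)+\psi(t)\}$ in absolute value, since $\psi'^2\le C\psi$. The coefficient of $w'(s-t)$ is
$$\psi(s)\psi'(t)\{\Gamma(s,t)-v(t)/2\}-\psi'(s)\psi(t)\{\Gamma(s,t)-v(s)/2\}.$$
By Lemma 1(a), its absolute value is at most $C\psi_0(s)\psi_0(t)|s-t|^{3/4}$. So the terms in $w$ and $w'$ vanish outside $J_2^2$ and together are bounded in absolute value by
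$$Ch^{3/4}\{\psi(s)+\psi(t)\}\,I(|s-t|\le2h). \tag{A.9}$$

The coefficient of $-w''(s-t)$ is $\psi(s)\psi(t)$ times
$$\Gamma(s,t)-\tfrac14\{v(s)+v(t)\}=\tfrac12\sqrt{v(s)v(t)}-V_1(s,t),$$
where $V_1=\frac12V-\frac14\{\sqrt{v(s)}-\sqrt{v(t)}\}^2$. The triangle inequality gives $V/4\le V_1\le V/2$. By Lemma 1, $V_1\le Ch^{3/2}$ when $|s-t|\le h^2$, and $V_1\ge ch$ when $||s-t|-h|\le h^2$.

Let $N$ be the measure $\sqrt v\,\psi\,d\Lambda$. Put $g=\phi*N$ and $A=\int g(u)g(u+h)\,du$, so that $0\le A\le\|g\|^2$. For small $h$, the term in $w''$ contributes at least
$$(\|g\|^2-A)-Ch^{3/2}\|g\|^2+chA\ \ge\ ch\|g\|^2 .$$

Moreover $N([t-2h,t+2h])\le\int_{t-3h}^{t+3h}g\le\sqrt{6h}\,\|g\|$. Hence (A.9) integrates over $J_2^2$ to at most $Ch^{5/4}\rho\|g\|$. Finally $\|g\|\ge\int g\ge c\Lambda(J_3)$. It follows that
$$\mathcal Q\ge ch\,\Lambda(J_3)^2-Ch^{3/2}\rho^2 .$$

Combining this with (A.7) and (A.8), we find that $E\int z_0\,d(\hat\Lambda-\Lambda_n)$ is at least
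$$E(\hat\rho-\rho)^2+n^{-1}\big\{(c-Ch^{1/4}-C_hn^{-1/2})\rho^2+(ch^{-1/4}-C)\Lambda(J_3)^2\big\}.$$
Choose $h$ small and then $n$ large. ∎

We next introduce population versions of the statistics in (3) and (4). Define $m_u,m,R$ by replacing $\hat\Lambda$ with $\Lambda$. Let $\kappa$ be the expectation of the expression for $\hat\kappa$ with $\hat V_t$ replaced by $V_t=\bar F(Y_t)$. Define $r$ from $\kappa,m,R$ as in (3). Let $y$ be the function $x$ with $\hat\Lambda$ replaced by $\Lambda_n$. Put
$$D_0=KR^2+\|y\|^2,\qquad W=r^2R^2/D_0,$$
with $W=0$ if $r=0$.

**Lemma 3.** *For a sufficiently large fixed $K$,*
$$E\langle G,x-y\rangle\ge cW-C\ell^{-3}\mathcal E,\qquad E\|G\|^2\le CW+C\ell^{-3}\mathcal E .$$

*Proof.* We have $n^{-1/5}\le\ell\le\eta/10$. Put $\gamma=(n\ell^3)^{-1/2}$, so that $\gamma\to0$ and $\gamma^2\rho^2\le\ell^{-3}\mathcal E$. The constants in Steps 1 to 4 do not depend on $K$.

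*Step 1: localization.* Let $B_u=[u-2\ell,u+2\ell]$. Write $\hat m_u$ and $x(u)$ as in (A.1), and restrict the integrals to $B_u$. Call the results $m_u^*$ and $x^*(u)$, and form $m^*,R^*,r^*,G^*$ from them and $\hat\kappa$. On $\Omega$ the starred quantities equal the original ones.

A minimum is at most an average, so (A.3) gives $\hat m\le C\hat\rho$ and $m+m^*\le C\rho$. Also $r\le m\le R$, and likewise for the other two versions. Hence
$$\|G\|\le C\hat\rho,\qquad \|G^*\|\le C\rho,\qquad \|y\|+\|x^*\|\le C\sqrt n\,\rho,$$
the last by Minkowski's inequality. Since $\langle G,x\rangle\ge0$, we have $\langle G,x-y\rangle\ge-C\sqrt n\,\rho\hat\rho$. By (A.6),
$$E\{(\sqrt n\,\rho\hat\rho+\sqrt n\,\rho^2+\hat\rho^2)\,I(\Omega^c)\}\le C\mathcal E. \tag{A.10}$$

The triangular kernels in $m_u$ sum to one, $\psi$ is Lipschitz, and $\ell m_u\le C\rho$ for $u$ within $3\ell$ of $J_2$. Therefore
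$$\psi(u)\Lambda(B_u)\le C\ell(R+\rho)\quad(u\in J_2),\qquad \Lambda(B_u)\le C\ell R\quad(u\in J_4). \tag{A.11}$$
On $\Omega$ we have $\ell m_u\le\hat\Lambda(B_u)$, and the same reasoning gives $R\le C(\hat R+\rho)$.

Now $r>0$ implies $R<2M^2m$, and $\hat r>0$ implies $\hat R<2M^2\hat m$. So there is a constant $C_1$ such that, if $R>C_1\rho$, then $r=0$ and $\hat r=0$ on $\Omega$. The same conclusion holds if $R=0$. In both cases the lemma follows from (A.10).

We may thus assume $0<R\le C_1\rho$. By (A.10), it suffices to prove the lemma for $G^*$ and $e=x^*-y$.

*Step 2: the tuning statistics.* By (A.5) and (A.11), $\psi(u)\|m_u^*-m_u\|_4\le C\rho\,\ell^{-1}n^{-1/2}$, and there are at most $C/\ell$ relevant grid points.

Since $\hat V_t=H(V_t)$, replacing $\hat V_t$ by $V_t$ changes $\hat\kappa$ by at most $Cj_n\ell^{-1/2}\sup_s|H(s)-s|$. After this replacement, split the sum at lag $j$ into residue classes modulo $2j$. By (A.5), its centered contribution has $L^4$ norm at most $Cjn^{-1/2}$. Using (A.6) with $q$ large, we get $\|\hat\kappa-\kappa\|_4\le C\ell^{-1}n^{-1/2}$.

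Therefore $\Delta=|r^*-r|+|R^*-R|$ satisfies
$$\|\Delta\|_4\le C\rho\,\ell^{-5/4}n^{-1/2}=C\ell^{1/4}\gamma\rho. \tag{A.12}$$

*Step 3: moments of $e$.* Put $S=\gamma R\|y\|$ and $\delta_n=\ell^{1/4}+\gamma^2$. Let $\omega=1$ if $r>0$ and $\omega=j_n$ otherwise. We show that
$$\|Ee\|\le C\gamma R,\qquad E\langle y,e\rangle^2\le C\|y\|^2(\delta_nR^2+S),\qquad (E\|e\|^4)^{1/2}\le C(\omega R^2+S), \tag{A.13}$$
and that, if $r>0$,
$$E\|e\|^2\ge cR^2-CS. \tag{A.14}$$

Expand $\theta_u\{H(t)\}$ about $t$, and write $\xi(t)=\xi(u-\ell)+\{\xi(t)-\xi(u-\ell)\}$. This gives
$$e(u)=L(u)+\xi(u-\ell)\zeta(u)+e_2(u),$$
where
$$L(u)=\ell^{-1/2}\psi_1(u)\,\mathbb G\Theta_u,\qquad \Theta_u(s)=I(s\ge u-\ell)\int_{t>s}\theta_u'(t)\,\Lambda(dt),$$
$$\zeta(u)=\ell^{-1/2}\psi_1(u)\int\theta_u'\,d\Lambda,\qquad |e_2(u)|\le C\gamma\ell^{-1}\psi_1(u)\int_{B_u}(1+\xi^2)\,d\Lambda .$$
By (A.5) and (A.11), $E\|e_2\|^4\le C\gamma^4R^4$. The other two terms have mean zero, which proves the first bound in (A.13).

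To bound $\zeta$, let $y_0$ be $y$ with $\Lambda_n$ replaced by $\Lambda$. From (A.11),
$$\|y_0-y\|\le C\gamma R,\qquad \|y_0'+\sqrt n\,\zeta\|\le C\sqrt{n\ell}\,R,\qquad \|y_0''\|\le Cn\gamma R.$$
Since $\|y_0'\|^2\le\|y_0\|\,\|y_0''\|$, we obtain $\|\zeta\|^2\le C(\delta_nR^2+S)$. Consequently
$$(E\|e-L\|^4)^{1/2}\le C(\delta_nR^2+S). \tag{A.15}$$

For $u\in J_4$, the function $\Theta_u$ is supported in $[u-\ell,u+\ell]$ and bounded by $CR$. Thus $\langle y,L\rangle=\mathbb Gf$ for a function $f$ with $\sup|f|\le CR\|y\|$ and $\|f\|^2\le C\ell R^2\|y\|^2$. By (A.4), $E\langle y,L\rangle^2\le C\ell^{3/4}R^2\|y\|^2$. With (A.15), this proves the second bound in (A.13).

Next let
$$A(u)=\ell^{-1}\sum_{j=1}^{j_n}P(|U_0-u|\le\ell,\ |U_j-u|\le\ell)\le2j_n .$$
Using the mixing bound for lags beyond $j_n$, we have, for $u\in J_4$,
$$\sum_{j\ge1}|\mathrm{Cov}\{\Theta_u(U_0),\Theta_u(U_j)\}|\le CR^2\ell\{A(u)+\sqrt\ell\}.$$
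Hence, by (A.5),
$$EL(u)^4\le CR^4\{1+A(u)^2\},\qquad EL(u)^2\ge\ell^{-1}\psi_1(u)^2\|\Theta_u\|^2-CR^2\{A(u)+\sqrt\ell\}. \tag{A.16}$$
This gives the third bound in (A.13) when $r=0$.

Suppose now that $r>0$. Then $\kappa<\ell^{1/4}$ and $m>R/(2M^2)$. In particular, $\Lambda$ charges every subinterval of $J_3$ of length $3\ell$. Since $V_t\le U_t$ and $\Lambda((V_t,U_t])=0$, we have $U_t-V_t\le3\ell$ whenever $U_t$ is within $\ell$ of $J_4$.

So the event in $A(u)$, for $u\in J_4$, implies $\psi(V_0)=\psi(V_j)=1$ and $|V_0-V_j|\le5\ell\le\sqrt\ell/2$. Integrating over $u$ gives
$$\int_{J_4}A\le C\kappa\le C\ell^{1/4},\qquad \int_{J_4}A^2\le Cj_n\ell^{1/4}\le C.$$
This completes (A.13).

On $[-1,1]$ the function $\theta'$ is a nonzero polynomial, so it has no zero in $[1-3\delta,1)$ for some small $\delta>0$. Considering $s\in[u+(1-3\delta)\ell,\,u+(1-2\delta)\ell)$ shows that
$$\ell^{-1}\|\Theta_u\|^2\ge c\,\big\{\ell^{-1}\Lambda([u+(1-2\delta)\ell,\ u+(1-\delta)\ell])\big\}^2 .$$
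The integral over $J_5$ of the expression in braces is at least $\delta\Lambda(J_6)\ge cm\ge cR$. The Cauchy–Schwarz inequality and (A.16) give $E\|L\|^2\ge cR^2$. Together with (A.15), this proves (A.14).

*Step 4: shrinkage with $r$ and $R$ known.* For $f\in L^2(\mathbb R)$ let $g(f)=f/(KR^2+\|f\|^2)$, and put $G^0=r^2g(y+e)$. We have
$$\Big\|g(y+e)-\frac{y+e}{D_0}+\frac{2\langle y,e\rangle y}{D_0^2}\Big\|\le\frac{C\|e\|^2}{\sqrt K\,RD_0}. \tag{A.17}$$
If $\|e\|\le\sqrt{D_0}/2$, this is Taylor's formula, since the second derivative of $g$ is bounded by $CD_0^{-3/2}$ on the segment. Otherwise it follows from $\|g\|\le(2\sqrt KR)^{-1}$ and the bound $1/D_0$ on the derivative of $g$ at $y$.

Suppose $r>0$. By (A.13), (A.14) and (A.17),
$$D_0\,E\langle g(y+e),e\rangle\ge(c-C\delta_n)R^2-CS-CK^{-1/2}R^{-1}(R^2+S)^{3/2}.$$
Here $R^{-1}S^{3/2}\le R^2+\gamma^2\|y\|^2$. Also $CS$ is at most an arbitrarily small multiple of $R^2$ plus a constant times $\gamma^2\|y\|^2$. For large $K$ and $n$, the right side is therefore at least $cR^2-C\gamma^2\|y\|^2$. Since $r\le C\rho$,
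$$E\langle G^0,e\rangle\ge cW-C\gamma^2\rho^2. \tag{A.18}$$
This also holds when $r=0$.

*Step 5: estimating $r$ and $R$.* Let $D=KR^2+\|x^*\|^2$. Then $\sqrt{D_0}\le\sqrt D\,(1+\|e\|/R)$, so (A.13) gives
$$\big\|(R+\|e\|)/\sqrt D\big\|_2\le C(\omega R/\sqrt{D_0}+\gamma). \tag{A.19}$$

On the set $0\le s\le t$, both partial derivatives of $s^2x^*/(Kt^2+\|x^*\|^2)$ have norm at most $2s(Kt^2+\|x^*\|^2)^{-1/2}\le2$. It follows that
$$\|G^*-G^0\|\le C\min\{\Delta,\ (r\Delta+\Delta^2)/\sqrt D\}.$$
For the second bound, integrate the derivatives along a segment if $\Delta\le R/2$. If $\Delta>R/2$, then $R$ and $R^*$ are at most $3\Delta$, and both $\|G^*\|$ and $\|G^0\|$ are at most $9\Delta^2/\sqrt D$.

Now use (A.12), (A.19), $r\omega=r$ and $\omega\sqrt\ell\le C$ to obtain
$$E|\langle G^*-G^0,e\rangle|\le C(r\gamma\rho+\sqrt\ell\,\gamma^2\rho^2)(\omega R/\sqrt{D_0}+\gamma)\le C\gamma\rho\sqrt W+C\gamma^2\rho^2 .$$
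With (A.18), this proves the first assertion. Finally $\|G^*\|\le rR/\sqrt D+C\Delta$, so (A.12) and (A.19) give $E\|G^*\|^2\le CW+C\gamma^2\rho^2$. ∎

**Proof of Theorem 1.** By (4) and Young's convolution inequality,
$$\int z_1\,d(\hat\Lambda-\Lambda_n)=\ell^3\langle G,x-y\rangle,\qquad \|z_1''\|^2\le Cn\ell^3\|G\|^2 .$$
For $0<\epsilon\le1$, inequality (A.2) and Lemmas 2 and 3 give
$$n\,\mathcal G(\hat\mu[\epsilon z_0+\epsilon^2z_1])\ge(c\epsilon-C\epsilon^2)\mathcal E+(c\epsilon^2-C\epsilon^4)\ell^3W .$$
Fix $\epsilon$ small and $n_0(d,M)$ large. Then, throughout $\mathcal P$ and for $n\ge n_0(d,M)$,
$$\mathcal G(\hat\mu[z_{d,M}])\ge cn^{-1}(\mathcal E+\ell^3W). \tag{A.20}$$
For smaller $n$ the gain is zero. The weights in (5) sum to one and $\mathcal G$ is concave, so
$$\mathcal G(\tilde\mu)\ge2^{2-d-M}\,\mathcal G(\hat\mu[z_{d,M}])\quad\text{for every }d,M .$$
Take $d=M=2$ and $n_0=n_0(2,2)$. Part (a) follows from $\mathcal E\ge\rho^2/n$ and $\rho\ge c\Lambda(J_1)\ge c(\nu_{a'}-\nu_{b'})$.

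Now let the process belong to $\mathcal P(d,M)$. On $(a,b)$ the measure $\Lambda$ has density $1/f(\nu_s)$, which lies in $[1/M,M]$ and has $d$ derivatives bounded by $C$. So $1/M\le m\le R\le M$. The bound on the bivariate densities gives $\kappa\le Cj_n\sqrt\ell$. Hence $r\ge1/(4M)$ for large $n$.

Integrating by parts $d$ times gives $|\int\theta_u\,d\Lambda|\le C\ell^{d+1}$ for $u\in J_4$. Thus $\|y\|\le C(n\ell^{2d+1})^{1/2}+C\gamma\le C$, and $W\ge c$. Now (A.20) proves (b) for large $n$. The finitely many remaining $n\ge n_0$ are covered by (a), since $\nu_{a'}-\nu_{b'}\ge(b'-a')/M$. ∎

**Proof of Theorem 2.** We bound the average gain under a prior, using the integration by parts behind the van Trees inequality (Gill and Levit 1995; Golubev and Levit 1996).

Take a compactly supported orthonormal wavelet basis of $L^2(\mathbb R)$ that is $d$ times continuously differentiable and has at least two vanishing moments (Daubechies 1992). For part (a), use $d=2$. Let $e_\lambda$ be the basis functions whose supports meet $[0,1]$, and let $|\lambda|\ge0$ denote their resolution, with the scaling functions included at resolution 0. Sample independently from
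$$f_\vartheta(y)\propto\exp\Big\{\sum_{|\lambda|\le N}\vartheta_\lambda e_\lambda(y)\Big\},\qquad 0\le y\le1 .$$

Under the prior density $\Pi$ the coordinates are independent. At resolution $j$, each has density $A_j^{-1}\cos^2\{\pi t/(2A_j)\}$ on $[-A_j,A_j]$. We choose
$$\text{(a)}\ \ A_j=c2^{-j},\quad 2^N\asymp n^{1/3};\qquad \text{(b)}\ \ A_j=c2^{-j(d+1/2)-(N-j)/2},\quad 2^N\asymp n^{1/(2d+1)}.$$
For small $c$ we have $2^{-1/2}\le f_\vartheta\le2^{1/2}$ in both cases. In case (b) the first $d$ derivatives are also bounded by 2, so the process lies in $\mathcal P(d,2)\subset\mathcal P(d,M)$.

Expectations now include the prior, and $Y$ denotes the sample. The posterior mean minimizes the Bayes risk. So the average of $\mathcal G(T)$ is at most
$$n^{-1}\sum_kE\{E(\hat\mu_{k/n}-\mu_{k/n}\mid Y)\}^2. \tag{A.21}$$

Fix $p=k/n$ and write $\nu=\nu_p$. Let $F_n$ be the empirical distribution function. The convex function $t\mapsto pt+\int(y-t)_+dF_n(y)$ attains its minimum $p\hat\mu_p$ at $Z_k$ (Rockafellar and Uryasev 2002). Hence
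$$p(\hat\mu_p-\mu_p)=\int(y-\nu)_+\,d(F_n-F)(y)-Q,$$
$$0\le Q\le|Z_k-\nu|\,|F_n(\nu)-F(\nu)|\le C\sup|F_n-F|^2 .$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $EQ^2\le Cn^{-2}$.

On $[0,1]$ expand $(y-\nu)_+=\sum_\lambda c_\lambda(\nu)e_\lambda(y)$, where $c_\lambda(\nu)=\int_{\mathbb R}(y-\nu)_+e_\lambda(y)\,dy$. At resolution $j$ we have $|c_\lambda|\le C2^{-3j/2}$ and $|c_\lambda'|\le C2^{-j/2}$. Except for the finitely many scaling functions, both vanish unless $\nu$ lies in the support of $e_\lambda$. So the resolutions above $N$ contribute a term with second moment at most $C2^{-3N}/n$.

The remaining term is $n^{-1}\sum_{|\lambda|\le N}c_\lambda\,\partial_\lambda\log\mathcal L$, where $\mathcal L$ is the likelihood and $\partial_\lambda=\partial/\partial\vartheta_\lambda$. Integrating by parts, its posterior mean is $-n^{-1}E(\Xi\mid Y)$, where
$$\Xi=\Pi^{-1}\sum_\lambda\partial_\lambda(\Pi c_\lambda).$$
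The prior density and its first derivatives vanish on the boundary. Two further integrations by parts give
$$E\Xi^2=E\sum_{\lambda,\lambda'}\partial_\lambda c_{\lambda'}\,\partial_{\lambda'}c_\lambda+E\sum_\lambda c_\lambda^2\,(-\partial_\lambda^2\log\Pi).$$

The double sum equals $\{\sum_\lambda c_\lambda'(\nu)\partial_\lambda\nu\}^2$. It is bounded, because
$$|\partial_\lambda\nu|=|\mathrm{Cov}_\vartheta\{I(Y_1>\nu),e_\lambda(Y_1)\}|/f_\vartheta(\nu)\le C2^{-|\lambda|/2}.$$

For the last sum, let $|\lambda|=j\le N$. At most $Cn2^{-j}$ of the quantiles $\nu_{k/n}$ lie in the support of $e_\lambda$. Thus $n^{-1}\sum_kc_\lambda(\nu_{k/n})^2\le C2^{-4j}$ for every $\vartheta$. The variable $-\partial_\lambda^2\log\Pi$ is nonnegative with mean $\pi^2A_j^{-2}$, and there are at most $C2^j$ indices at resolution $j$.

Therefore (A.21) is at most
$$C\Big\{n^{-2}+n^{-1}2^{-3N}+n^{-2}\sum_{j\le N}2^{-3j}A_j^{-2}\Big\}.$$
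This is $O(n^{-2})$ in case (a) and $O(n^{-1-3/(2d+1)})$ in case (b). Some $\vartheta$ has gain no larger than the average. ∎

## REFERENCES

Bartl, D., and S. Eckstein. (2024). "Optimal Nonparametric Estimation of the Expected Shortfall Risk." arXiv:2405.00357.

Brown, L. D. (1988). "Admissibility in Discrete and Continuous Invariant Nonparametric Estimation Problems and in Their Multinomial Analogs." *Annals of Statistics* 16, 1567–1593.

Chen, S. X. (2008). "Nonparametric Estimation of Expected Shortfall." *Journal of Financial Econometrics* 6, 87–107.

Chen, S. X., and C. Y. Tang. (2005). "Nonparametric Inference of Value-at-Risk for Dependent Financial Returns." *Journal of Financial Econometrics* 3, 227–255.

Cohen, M. P., and L. Kuo. (1985). "The Admissibility of the Empirical Distribution Function." *Annals of Statistics* 13, 262–271.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. Philadelphia: SIAM.

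Donoho, D. L., and I. M. Johnstone. (1995). "Adapting to Unknown Smoothness via Wavelet Shrinkage." *Journal of the American Statistical Association* 90, 1200–1224.

Doukhan, P., and S. Louhichi. (1999). "A New Weak Dependence Condition and Applications to Moment Inequalities." *Stochastic Processes and their Applications* 84, 313–342.

Falk, M. (1984). "Relative Deficiency of Kernel Type Estimators of Quantiles." *Annals of Statistics* 12, 261–268.

Gill, R. D., and B. Y. Levit. (1995). "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound." *Bernoulli* 1, 59–79.

Golubev, G. K., and B. Y. Levit. (1996). "On the Second Order Minimax Estimation of Distribution Functions." *Mathematical Methods of Statistics* 5, 1–31.

James, W., and C. Stein. (1961). "Estimation with Quadratic Loss." *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability* 1, 361–379.

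Muandet, K., B. Sriperumbudur, K. Fukumizu, A. Gretton, and B. Schölkopf. (2016). "Kernel Mean Shrinkage Estimators." *Journal of Machine Learning Research* 17. arXiv:1405.5505.

Petersen, K. (1973). "On a Series of Cosecants Related to a Problem in Ergodic Theory." *Compositio Mathematica* 26, 313–317.

Rockafellar, R. T., and S. Uryasev. (2002). "Conditional Value-at-Risk for General Loss Distributions." *Journal of Banking and Finance* 26, 1443–1471.

Rüschendorf, L. (2009). "On the Distributional Transform, Sklar's Theorem, and the Empirical Copula Process." *Journal of Statistical Planning and Inference* 139, 3921–3927.

Scaillet, O. (2004). "Nonparametric Estimation and Sensitivity Analysis of Expected Shortfall." *Mathematical Finance* 14, 115–129.

Sheather, S. J., and J. S. Marron. (1990). "Kernel Quantile Estimators." *Journal of the American Statistical Association* 85, 410–416.

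Yokoyama, R. (1980). "Moment Bounds for Stationary Mixing Sequences." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 52, 45–57.

Zwingmann, T., and H. Holzmann. (2016). "Asymptotics for the Expected Shortfall." arXiv:1611.07222.
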